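# Shapes of Scaled Relative Graphs: Constructions and a Lower Bound

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper studies which subsets of the plane occur as the scaled relative graph (SRG) of an operator. We construct smooth operators with prescribed SRGs, and we prove that the SRG of a nonaffine Lipschitz operator in dimension at least three always contains a disk. Throughout, operators are single-valued and defined on the whole of a real Hilbert space $\mathbb H$ with $\dim\mathbb H\ge2$.

Hannah, Ryu, and Yin [5, 10] introduced the SRG as a nonlinear counterpart of the spectrum. Their theorems translate properties of an operator into containment of its SRG in a disk or half-plane. Their examples suggest that more is true. The linear operators in [5] have SRGs made of points and circles, the nonlinear operator of its Example 8 fills a region, and the Baillon–Haddad theorem restricts the shape for gradients. We ask how far such statements can be taken.

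The SRG is symmetric about the real axis, so we keep only its part $\mathcal G^+(A)$ in $\mathbb C^+=\{\operatorname{Im}z\ge0\}$. Open sets are relatively open in $\mathbb C^+$.

**Theorem 1** *Let $\dim\mathbb H$ be even or infinite. A nonempty open set $U\subseteq\mathbb C^+$ is the SRG of a continuous operator on $\mathbb H$ if and only if it is connected. The operator can be taken to be $C^\infty$.*

In these dimensions, therefore, every nonempty compact connected set is a Hausdorff limit of SRGs. Odd dimensions behave differently. A *geodesic arc* is a compact arc in $\mathbb C^+$, possibly a point, of a vertical line or of a circle with real center. Call $K\subseteq\mathbb C^+$ *rooted* if there is an interval $\Lambda\subseteq K\cap\mathbb R$, possibly a point, such that every point of $K$ is joined to $\Lambda$ by a geodesic arc in $K$.

**Theorem 2** *Let $n\ge3$ be odd. Every nonempty rooted open set is the SRG of a $C^\infty$ operator on $\mathbb R^n$. A nonempty compact set is a Hausdorff limit of SRGs of $C^1$ operators on $\mathbb R^n$ if and only if it is rooted.*

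For instance, SRGs of $C^1$ operators approximate the bent segment $[0,i]\cup[i,1+i]$ in every even dimension, but stay a fixed distance from it in all odd dimensions $n\ge3$.

An SRG can thus be an arbitrarily thin neighborhood of a curve. Our main lower bound shows that thinness forces the operator to be nearly affine. Define the *midpoint defect*

$$\nu(A)=\sup_{x\ne y}\frac{\|Ax+Ay-2A(\frac{x+y}2)\|}{\|x-y\|}.$$

**Theorem 3** *For each $\varepsilon\in(0,1]$ there is $\rho(\varepsilon)>0$, independent of $\mathbb H$, with the following property. If $3\le\dim\mathbb H\le\infty$, and $A$ is $L$-Lipschitz with $\nu(A)\ge\varepsilon L>0$, then $\mathcal G^+(A)$ contains a disk of radius $\rho(\varepsilon)L$. Any such function satisfies $\rho(\varepsilon)\le\varepsilon^2/2$.*

The proof gives no explicit value of $\rho$. It does identify all compact SRGs with empty interior in these dimensions (Corollary 1). Whether a *part* of an SRG can be thin depends on the dimension.

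**Theorem 4**

1. *If $A$ is Lipschitz and nonaffine on $\mathbb R^n$, $n\ge3$, then the interior of $\mathcal G^+(A)$ is dense in $\mathcal G^+(A)$.*
2. *Every infinite-dimensional $\mathbb H$ carries a nonaffine Lipschitz operator whose SRG meets the disk $|z-1|<1/10$ exactly in an arc of the unit circle.*

Section 6 treats gradients of $C^2$ functions on $\mathbb R^n$. We do not classify all SRGs; Example 1 shows what remains.

The closest earlier work concerns linear operators. Huang, Ryu, and Yin [6] computed the SRGs of normal matrices and introduced hyperbolic geometry to the subject. Pates [9] proved hyperbolic convexity for general bounded linear operators, real dimension two excepted. Chaffey, Forni, and Sepulchre [4] studied the SRGs of scalar nonlinearities acting on $L_2$. In contrast, we start from the set and allow general nonlinear operators. When the SRG lies on a circle with real center, the rigidity in Theorem 3 is the classical fact that isometries between Hilbert spaces are affine. Our construction adapts the slowly turning spiral maps familiar from John's work [7].

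## 2 Operators and Their Graphs

This section fixes notation and collects the facts we use.

**The graphing map.** For $u\ne0$, put

$$s(u,v)=\frac{\langle u,v\rangle+i\sqrt{\|u\|^2\|v\|^2-\langle u,v\rangle^2}}{\|u\|^2}.$$

Then $s_A(x,y)=s(y-x,Ay-Ax)$ and $\mathcal G^+(A)=\{s_A(x,y):x\ne y\}$. We use the same definitions for a map from a subspace $V\subseteq\mathbb H$ into $\mathbb H$. Since $|s(u,v)|=\|v\|/\|u\|$, an operator is Lipschitz exactly when its SRG is bounded. Splitting $v$ into components along $u$ and orthogonal to $u$ gives

$$|s(u,v)-s(u,v')|\le\|v-v'\|/\|u\|.\tag{1}$$

If a plane in $\mathbb H$ is identified isometrically with $\mathbb C$, then $s(u,zu)=s(u,\bar zu)=z$ for $z\in\mathbb C^+$.

**Straight coordinates.** The map $z\mapsto(p,q)=(\operatorname{Re}z,|z|^2)$ is a homeomorphism from $\mathbb C^+$ onto the convex set $\{q\ge p^2\}$. It turns geodesic arcs into line segments, like the Beltrami–Klein map in [6]. Convexity always refers to these coordinates.

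**Linear operators.** Brickman's theorem [3] says that the joint range of two real quadratic forms on the unit sphere of $\mathbb R^m$, $m\ge3$, is convex. Apply it to $\langle h,Jh\rangle$ and $\|Jh\|^2$ on three-dimensional subspaces. It follows that $\mathcal G^+(J)$ is convex for every linear $J:V\to\mathbb H$ with $\dim V\ge3$.

For an $n\times n$ matrix with $n\ge3$, we also have, as in [9],

$$\mathcal G^+(J^T)=\mathcal G^+(J).\tag{2}$$

Indeed, both sets are compact and convex. On each, the extreme values of $q-2tp+t^2$ are the squared extreme singular values of $J-tI$, for every real $t$.

**Differentiability.** A Lipschitz map from a finite-dimensional space into a Hilbert space is differentiable almost everywhere [2, Chapter 6]. Two locally Lipschitz maps have the same derivative at almost every point of the set where they agree.

## 3 Operators with a Prescribed SRG

We build an operator that is close to a different linear operator at each distance from the origin.

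### 3.1 Construction

**Lemma 1** *Let $M(r)$, $r\ge0$, be a smooth path of bounded linear operators, constant near $r=0$. Put $Ax=M(\|x\|)x$. If $x\ne y$ and $\|x\|\le\|y\|=R$, then*

$$\operatorname{dist}\big(s_A(x,y),\mathcal G^+(M(R))\big)\le\frac1R\sup_{r\le R}r^2\|M'(r)\|.$$

*Proof* Let $\kappa$ be the supremum. We have

$$Ay-Ax-M(R)(y-x)=\big(M(R)-M(\|x\|)\big)x.$$

This vanishes if $x=0$. Otherwise its norm is at most $\kappa\|x\|(1/\|x\|-1/R)\le\kappa\|y-x\|/R$. Now use (1). □

For an open set $U$ and a bounded linear operator $M$, put

$$d(M)=\min\{1,\operatorname{dist}(\mathcal G^+(M),\mathbb C^+\setminus U)\}.$$

By (1), $d$ is continuous in the operator norm.

**Proposition 1** *Let $U$ be open and nonempty. Suppose that for each $z\in U$ there is a bounded linear operator $M_z$ acting as multiplication by $z$ on some plane in $\mathbb H$. Suppose also that all the $M_z$ lie in one path component of $\{d>0\}$. Then $U$ is the SRG of a $C^\infty$ operator.*

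*Proof* Call a smooth path $N(r)$, $r>0$, a *move* if $N'$ vanishes outside some interval $[1,T]$ and

$$\sup_r r\|N'(r)\|<\inf_r d(N(r)).$$

Any $M_z$ is joined to any $M_{z'}$ by a move: take a smooth path in $\{d>0\}$, stationary near its ends, and parametrize it by a small multiple of $\log r$.

We need a second kind of move to cover a disk. Fix a smooth function $\chi$ supported in $[1,3]$ with $\chi(2)=1$. For small $\varepsilon_z>0$, the path $M_z+\varepsilon_z\chi(r)I$ is a move. On the plane belonging to $M_z$, the associated operator has difference quotient

$$z-\varepsilon_z\chi(|x|)\frac{x}{4-x}$$

between the points $x$ and $4$. On $|x|=1$ this equals $z$. On $|x|=2$ it winds once around $z$, at distance at least $\varepsilon_z/3$. Hence its values on $1\le|x|\le2$ include the open disk $D_z$ with center $z$ and radius $\varepsilon_z/3$.

Choose $z_1,z_2,\ldots\in U$ so that the $D_{z_j}$ cover $U$. Perform the covering move at $z_1$, move to $M_{z_2}$, perform the covering move at $z_2$, and so on. Call these moves $N_1,N_2,\ldots$, with intervals $[1,T_k]$ and $T_k\ge4$. Choose $\eta_k$ with

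$$\sup_r r\|N_k'(r)\|<\eta_k<\inf_r d(N_k(r)).$$

Set $r_1=1$, $M=M_{z_1}$ on $[0,1]$, and $M(r)=N_k(r/r_k)$ on $[r_k,r_{k+1}]$. Here $r_{k+1}>T_kr_k$ is chosen so large that

$$\sup_{r\le T_kr_k}r^2\|M'(r)\|\le\eta_{k+1}r_{k+1}.$$

The operator $Ax=M(\|x\|)x$ is smooth. For $R\le1$ the bound in Lemma 1 is zero, and for $R\in[r_k,r_{k+1}]$ it is at most $\eta_k<d(M(R))$. Thus $\mathcal G^+(A)\subseteq U$. Rescaling preserves difference quotients, so $\mathcal G^+(A)$ also contains every $D_{z_j}\cap\mathbb C^+$. □

### 3.2 Proof of Theorem 1

The set of pairs $x\ne y$ is path connected. Hence the SRG of a continuous operator is path connected.

Conversely, a space of even or infinite dimension can be made into a complex Hilbert space. Let $M_z$ be multiplication by $z$, so that $\mathcal G^+(M_z)=\{z\}$. A connected open set $U$ is path connected, so Proposition 1 applies. □

## 4 Odd Dimensions

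The obstruction in odd dimensions comes from the real eigenvalues of the Jacobians. To use them, we first show that Jacobians account for every point of the SRG.

### 4.1 The SRG and the Jacobians

One inclusion below is observed in [5, Example 8]. For the other, we adapt the mountain pass approach to Hadamard's global inverse function theorem [8].

**Lemma 2** *If $A:\mathbb R^n\to\mathbb R^n$ is $C^1$ and $n\ge3$, then $\mathcal G^+(A)$ and $\bigcup_x\mathcal G^+(DA(x))$ have the same closure.*

*Proof* One inclusion follows from $s_A(x,x+th)\to s(h,DA(x)h)$ as $t\to0$.

For the other, suppose that $z=\alpha+i\beta=s_A(x,y)$ has distance at least $\delta>0$ from the SRG of every Jacobian. Translate so that $x=0$ and $A0=0$. On the manifold

$$\mathcal N=\{(u,w):u\ne0,\ w\perp u,\ \|w\|=\|u\|\},$$

define $\Phi(u,w)=Au-\alpha u-\beta w$. This map has a zero $(y,w_1)$. By (1), $\|\Phi(u,w)\|\ge\|u\|\,|s_A(0,u)-z|$. Differentiability at $0$ therefore gives $r_0\in(0,\|y\|)$ and $\varepsilon>0$ such that

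$$\|\Phi(u,w)\|>\varepsilon\quad\text{whenever }\|u\|=r_0.\tag{3}$$

We claim that at each point of $\mathcal N$, every equation $D\Phi(h,k)=g$ has a tangent solution with $\|h\|\le\|g\|/\delta$. Let $\Pi$ be the orthogonal projection onto $P=\operatorname{span}\{u,w\}$, let $\mathbf j$ be the quarter turn of $P$ taking $u$ to $w$, and let $J=DA(u)$. The tangent vectors are the pairs with $\Pi k=\mathbf j\Pi h$, and

$$D\Phi(h,k)=(J-\alpha I)h-\beta k.$$

If $\beta=0$, the claim follows from $\|(J-\alpha I)h\|\ge\delta\|h\|$. If $\beta>0$, consider $S=\Pi J-(\alpha+\beta\mathbf j)\Pi:\mathbb R^n\to P$. For $e\in P$, (1) and (2) give

$$\|S^Te\|=\|J^Te-(\alpha-\beta\mathbf j)e\|\ge\delta\|e\|.$$

So $Sh=\Pi g$ has a solution with $\|h\|\le\|g\|/\delta$. The component of $k$ orthogonal to $P$ is free, and we choose it to satisfy the rest of the equation. This proves the claim.

Take $g=-\Phi/\|\Phi\|$ and use a partition of unity. We obtain a smooth tangent field $(h,k)$ on $\{\Phi\ne0\}$, with $\|h\|<2/\delta$, along which $\|\Phi\|$ has derivative less than $-1/2$. Multiply it by a cutoff in $[0,1]$ that vanishes where $\|\Phi\|\le\varepsilon/2$ and equals one where $\|\Phi\|\ge\varepsilon$. The resulting field vanishes for small $\|u\|$ and moves $u$ at bounded speed. Since $\|w\|=\|u\|$, its flow exists for all time.

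Apply this flow to the path $t(y,w_1)$, $0<t\le1$. The endpoint $t=1$ and the points with small $t$ stay fixed. After a finite time, the whole path lies in $\{\|\Phi\|\le\varepsilon\}$. It must still cross $\|u\|=r_0$, contradicting (3). □

### 4.2 Proof of Theorem 2

Let $U$ be open and rooted in $\Lambda$. On $\mathbb R^n=\mathbb C\oplus\mathbb R^{n-2}$, the SRG of $z\oplus\lambda I$ is the geodesic arc from $z$ to $\lambda$. For $z\in U$, choose $\lambda\in\Lambda$ so that this arc lies in $U$, and put $M_z=z\oplus\lambda I$. Sliding $z$ along the arc joins $M_z$ to $\lambda I$ within $\{d>0\}$. These scalar operators are joined to each other along $\Lambda$. Proposition 1 now shows that $U$ is an SRG.

If $K$ is compact and rooted, its open $\varepsilon$-neighborhood in $\{q\ge p^2\}$ is rooted in the same interval. Indeed, moving one endpoint of a segment by less than $\varepsilon$ moves each of its points by less than $\varepsilon$. Hence $K$ is a limit of SRGs.

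Conversely, let $A$ be $C^1$ with bounded SRG, and let $K$ be the closure of $\mathcal G^+(A)$. The real eigenvalues of every Jacobian lie in $K$. Since $n$ is odd, some component $\Lambda=[a,b]$ of $K\cap\mathbb R$ contains an odd number of eigenvalues of $DA(0)$, counted with multiplicity.

There are points $t_-<a$ and $t_+>b$ outside $K$ arbitrarily close to $\Lambda$. When they are close enough, the two numbers $\det(DA(0)-t_\pm I)$ have opposite signs. Neither $\det(DA(x)-t_\pm I)$ vanishes at any $x$, so the signs are opposite for all $x$. Letting $t_\pm$ approach $\Lambda$ shows that every $DA(x)$ has an eigenvalue in $\Lambda$.

By convexity, each point of $\mathcal G^+(DA(x))$ is joined to $\Lambda$ by a segment in $K$. Lemma 2 and compactness show that $K$ is rooted. Finally, a Hausdorff limit of rooted compact sets is rooted, as one sees by taking convergent subsequences of the intervals and then of the segments. □

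## 5 A Lower Bound for Nonlinear Operators

We now show that a thin SRG forces an operator to be affine. The main step is to prove that the operator agrees *exactly* with one of its tangent maps on a set of positive measure.

### 5.1 Enclosed Points

In this subsection, $V\subseteq\mathbb H$ is a subspace with $3\le\dim V<\infty$, and $A:V\to\mathbb H$ is Lipschitz. Write $F(x,y)=(p(x,y),q(x,y))$ for $s_A(x,y)$ in straight coordinates. For linear $J$, write $F_J(u)=(p_J(u),q_J(u))$ for $s(u,Ju)$.

Call $\zeta\in\mathbb R^2$ *enclosed* if there is a continuous map from a closed rectangle into the set of pairs $x\ne y$ such that the $F$-image of the boundary has nonzero winding number about $\zeta$. We use two standard consequences of this definition.

- An enclosed point has a neighborhood covered by $F$. One fixed neighborhood is covered by all continuous maps sufficiently close to $F$ on the rectangle.
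- If $F$, or its restriction to an affine subspace, is differentiable with rank two at some pair, then its value there is enclosed.

Fix an open set $N\subseteq\mathbb R^2$ that contains no enclosed point.

**Lemma 3** *Suppose $A$ is differentiable at $x_0$ with derivative $J$, that $\mathcal G^+(J)$ meets $N$, and that $p_J$ is not constant. Then $Ay=Ax_0+J(y-x_0)$ on a set of positive measure in $V$.*

*Proof* Translate so that $x_0=0$ and $A0=0$. Then $F(0,\tau u)\to F_J(u)$ locally uniformly on $V\setminus\{0\}$ as $\tau\downarrow0$.

*Step 1: $\mathcal G^+(J)$ is a segment.* Otherwise this convex set meets $N$ in positive area. By Sard's theorem, $F_J$ has rank two at some point whose value is in $N$. The convergence above makes that value enclosed, a contradiction.

The segment is not vertical. Hence there are $\lambda,c\in\mathbb R$ such that

$$f=q-2\lambda p+\lambda^2-c$$

vanishes on it. Equivalently, $\tilde J=J-\lambda I$ satisfies $\|\tilde Jh\|^2=c\|h\|^2$ on $V$. We use $(p,f)$ as coordinates.

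*Step 2: many secants lie exactly on this segment.* The analytic function $p_J$ has nonzero gradient somewhere in the open set $\{F_J\in N\}$. So this set contains a compact cylinder $\{b+te:b\in B,\ 0\le t\le1\}$, where $B$ is a ball in an affine hyperplane orthogonal to $e$, such that

$$p_J<a\ \text{ on }B,\qquad p_J>a'\ \text{ on }B+e,$$

for some $a<a'$. Choose $\tau_0>0$ so that, for $0<\tau\le\tau_0$, the map $F(0,\tau\,\cdot)$ also sends the cylinder into $N$ and satisfies these two inequalities.

Fix $b\in B$. Define $H(\tau,t)=F(0,\tau(b+te))$ on $[0,\tau_0]\times[0,1]$, using $F_J$ at $\tau=0$. The side $\tau=0$ runs along the line $f=0$ from $p<a$ to $p>a'$. We claim that the side $\tau=\tau_0$ passes through every point $\zeta$ of this line with $a<p<a'$.

Suppose it misses $\zeta$. Then the three sides other than $\tau=0$ miss a disk $D\subseteq N$ centered at $\zeta$. Straighten the side $\tau=0$ within its line, which changes no winding number about points off the line. The boundary loop now crosses $D$ once, along a diameter. Its winding numbers about the two open halves of $D$ differ by one, so it winds about some point of $D$. The same holds for the rectangle $[\tau_1,\tau_0]\times[0,1]$ with small $\tau_1>0$. This gives an enclosed point in $N$ and proves the claim.

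Thus, along the side $\tau=\tau_0$, the Lipschitz function $p$ maps the set $\{t:f=0\}$ onto a set containing $(a,a')$. Consequently $\partial_tp\ne0$ on a subset of $\{t:f=0\}$ of positive length. By Fubini's theorem over $b$, there is a set of $y\in V$ of positive measure on which

$$F(0,y)\in N,\qquad f(0,y)=0,\qquad \nabla_yp(0,y)\ne0.$$

At almost every such $y$, the map $A$ is differentiable and $\nabla_yf(0,y)=0$.

*Step 3: vary the other endpoint.* At such a pair $(0,y)$, the map $F$ is differentiable in both variables jointly, with rank at most one. Thus $df$ is a multiple of $dp$. Comparing $y$-derivatives shows that the multiple is zero, so $\nabla_xf(0,y)=0$.

With $\tilde A=A-\lambda I$, we have

$$\|y-x\|^2f(x,y)=\|\tilde Ay-\tilde Ax\|^2-c\|y-x\|^2.$$

Evaluating at $x=0$ gives $\|\tilde Ay\|^2=c\|y\|^2$. Differentiating in $x$ in the direction $y$ gives $\langle\tilde Ay,\tilde Jy\rangle=c\|y\|^2$. Since also $\|\tilde Jy\|^2=c\|y\|^2$, we conclude that $\|\tilde Ay-\tilde Jy\|^2=0$. □

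**Lemma 4** *Suppose $A$ agrees with an affine map $T$ on a set $E$ of positive measure. If $y\in V$ satisfies $F(x,y)\in N$ for all $x\in E\setminus\{y\}$, then $Ay-Ty\perp V$.*

*Proof* Let $J$ be the linear part of $T$, and suppose that $r=Ay-Ty$ is not orthogonal to $V$. Let $G(u)$ be $s(u,Ju+r)$ in straight coordinates. Multiplying the two coordinates of $G(tu)$ by $t$ and $t^2$ gives

$$\|u\|^{-2}\big(\langle u,tJu+r\rangle,\ \|tJu+r\|^2\big).$$

At $t=0$, this has rank two in $u$ at every nonzero $u\in V$ orthogonal to $r$. Hence $G$ has rank two somewhere. Being rational, it has rank two almost everywhere.

For almost every $x\in E$ we have $DA(x)=J$. At these points, $F(\cdot,y)$ and $G(y-\cdot)$ have the same derivative. So some $F(x,y)\in N$ is enclosed, a contradiction. □

**Proposition 2** *If $A$ has no enclosed point, then $P_VA$ is affine, where $P_V$ is the orthogonal projection onto $V$.*

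*Proof* Take $N=\mathbb R^2$. If some derivative $J$ of $A$ has nonconstant $p_J$, apply Lemmas 3 and 4.

Otherwise the derivative of $P_VA$ has scalar symmetric part almost everywhere. Let $B$ be a mollification of $P_VA$; it is Lipschitz and has this property everywhere. Restrict $B$ to any affine plane and project its values onto the direction of that plane. The resulting map satisfies the Cauchy–Riemann equations and has bounded derivative, so it is affine by Liouville's theorem.

Given $x\ne y$, choose a plane through $x$ and $y$ whose direction contains $Bx+By-2B(\frac{x+y}2)$. That vector must then vanish. Hence every mollification is affine, and so is $P_VA$. □

### 5.2 Proof of Theorem 3

Scale so that $L=1$. If no $\rho(\varepsilon)$ exists, there are $1$-Lipschitz operators $A_k$ on spaces $\mathbb H_k$ with $\nu(A_k)\ge\varepsilon$ whose SRGs contain no disk of radius $1/k$. Translations and the rescalings $x\mapsto A_k(tx)/t$ preserve the SRG. We may therefore assume that

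$$A_k0=0,\qquad\|h_k\|=1,\qquad\|A_kh_k+A_k(-h_k)\|\ge\varepsilon.$$

Choose a three-dimensional subspace containing $h_k$ and $A_kh_k+A_k(-h_k)$. Identify it isometrically with $V=\mathbb R^3$ so that $h_k$ becomes a fixed vector $h$. On $V$, write $A_k=B_k+\psi_k$, with $B_k$ valued in $V$ and $\psi_k$ in its orthogonal complement.

By the Arzelà–Ascoli theorem, along a subsequence $B_k\to B$ and the kernels $\langle\psi_kx,\psi_ky\rangle$ converge, both locally uniformly. The limit kernel is positive semidefinite, so it equals $\langle\psi x,\psi y\rangle$ for a map $\psi$ into some Hilbert space. The map $A=B\oplus\psi$ is $1$-Lipschitz, and $s_{A_k}\to s_A$ locally uniformly on pairs of distinct points of $V$.

Since $B0=0$ and $\|Bh+B(-h)\|\ge\varepsilon$, the map $B$ is not affine. By Proposition 2, $A$ has an enclosed point. One fixed disk then lies in $\mathcal G^+(A_k)$ for all large $k$ in the subsequence, a contradiction.

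For the upper bound, define an operator on $\ell^2$ by

$$A(x_1,x_2,\ldots)=\big(\varepsilon|x_1|,\sqrt{1-\varepsilon^2}\,x_1,x_2,\ldots\big).$$

It is $1$-Lipschitz and has $\nu(A)\ge\varepsilon$. Its SRG lies in $\sqrt{1-\varepsilon^2}\le|z|\le1$, a region of width at most $\varepsilon^2$. □

**Corollary 1** *Let $\dim\mathbb H\ge3$. A nonempty compact set with empty interior is an SRG on $\mathbb H$ if and only if it is a geodesic arc that, when $\dim\mathbb H$ is odd, has a real endpoint. Every operator with such an SRG is affine.*

*Proof* The operator is Lipschitz because its SRG is bounded, and it is affine by Theorem 3. Its SRG is therefore convex, hence a segment. In odd dimensions the segment contains a real eigenvalue, which must be an endpoint. Conversely, the operators $z_1\oplus z_2I$ realize all these arcs, with $z_2$ real in odd dimensions. □

### 5.3 Proof of Theorem 4

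**Part 1.** Take $V=\mathbb H=\mathbb R^n$. Suppose that an open set $N$ meets $\mathcal G^+(A)$ and contains no enclosed point. It suffices to show that $A$ is affine.

We first find an affine map $T$ that agrees with $A$ on a set of positive measure and whose linear part $J$ satisfies $\mathcal G^+(J)\cap N\ne\emptyset$. Choose disjoint open balls $B_1,B_2$ with $F(B_1\times B_2)\subseteq N$. After shrinking them, $s_A$ is either everywhere real or nowhere real on $B_1\times B_2$.

Suppose it is real. Take affinely independent points $x,x'\in B_1$ and $y,y'\in B_2$. Up to scale, the only linear relation among $y-x$, $y-x'$, $y'-x'$, $y'-x$ is that their alternating sum vanishes. The corresponding increments of $A$ also have alternating sum zero, so the four values of $s_A$ are equal. By continuity, $s_A$ is a constant $c$ on $B_1\times B_2$. Thus $A$ is affine on $B_2$ with $J=cI$, as required.

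Suppose it is nowhere real. Let $A$ be differentiable at $y\in B_2$, let $x\in B_1$, and put $u=y-x$, $v=Ay-Ax$, $z=s(u,v)$. Since $F(x,\cdot)$ has rank at most one at $y$, there is $(b,c)\ne0$ with $\nabla_y(2bp+cq)=0$. This equation reads

$$DA(y)^T(bu+cv)=(2bp+cq)u-bv.$$

Identify $\operatorname{span}\{u,v\}$ with $\mathbb C$ so that $v=zu$. The right side is then $\bar z(bu+cv)$, and $bu+cv\ne0$. By (2),

$$s_A(x,y)\in\mathcal G^+(DA(y)).\tag{4}$$

The same holds with the balls exchanged.

If some derivative $J$ at a point of $B_1\cup B_2$ has nonconstant $p_J$, Lemma 3 supplies $T$. Otherwise (4) and continuity show that $p$ is a constant $c$ on $B_1\times B_2$. Then $\tilde A=A-cI$ satisfies $\langle\tilde Ay-\tilde Ax,y-x\rangle=0$ there. Subtracting this identity for two points $x,x'\in B_1$ shows that $\langle\tilde Ay,x'-x\rangle$ is affine in $y$. Hence $A$ is affine on $B_2$, and (4) gives the condition on $J$.

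It remains to show that the closed set $E=\{A=T\}$ is everything. The set $C=\{u\ne0:F_J(u)\in N\}$ is a nonempty open cone with $C=-C$. Let $x\in E$ be a density point of $E$, and let $y\in E\cap(x+C)$. Then $F(x,y)\in N$, and the same holds for nearby pairs. Lemma 4, applied to the part of $E$ near $x$, shows that $y$ is interior to $E$.

Such a pair $(x,y)$ exists by the density theorem, so $E$ has interior. If $x$ is an interior point and $u\in C$, the preceding argument shows that $\{t>0:x+tu\in E\}$ is open. It is also nonempty and closed in $(0,\infty)$. Hence $x+C$ lies in the interior of $E$. Since $C+C=\mathbb R^n$, we obtain $E=\mathbb R^n$.

**Part 2.** The idea is to preserve all distances between two small balls while leaving the map free to bend inside each ball.

Fix a unit vector $e$ and a small $\delta>0$. Let $B_\pm(r)$ be the closed balls of radius $r$ about $\pm e$. Put $\mathbb K=\mathbb R\oplus\mathbb H$ and

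$$\theta(a)=\frac{(\delta,a)}{\sqrt{\delta^2+\|a\|^2}}\in\mathbb K,$$

and write $\theta_1(a)$ for the first coordinate. For $\|a\|,\|b\|\le2\delta$, define

$$\Psi(e+a)=\big(a,\ \sqrt{2+4\langle e,a\rangle}\,\theta(a),\ 0\big),$$
$$\Psi(-e+b)=\big(b,\ 0,\ \sqrt{2-4\langle e,b\rangle}\,\theta(b)\big).$$

Then

$$\|\Psi(e+a)-\Psi(-e+b)\|^2=\|2e+a-b\|^2.\tag{5}$$

Extend $\Psi$ to a Lipschitz map $\mathbb H\to\mathbb H\oplus\mathbb K\oplus\mathbb K$ by Kirszbraun's theorem. Next, put

$$\omega(x)=\min\{1,\ \delta^{-1}\operatorname{dist}(x,B_+(\delta)\cup B_-(\delta))\},\qquad\Xi(x)=5\omega(x)(1,x)\in\mathbb K.$$

The map $\Xi$ is Lipschitz because $\omega=1$ outside a bounded set. It vanishes on a ball, so it is not affine.

Since $\mathbb H$ is infinite-dimensional, there is a linear isometry $W:\mathbb H\oplus\mathbb K^3\to\mathbb H$ sending $(0,\theta(0),-\theta(0),0)/\sqrt2$ to $e$. Define $A=W(\Psi,\Xi)$. This operator is Lipschitz and nonaffine. Also $Ae-A(-e)=2e$, so $1\in\mathcal G^+(A)$.

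Suppose that $|s_A(x,y)-1|<1/10$. We locate $x$ and $y$ in three steps.

First, if $\omega(y)=1$, write $y-x=(y-\omega(x)x)-(1-\omega(x))x$. Since $\|x\|\le2$ wherever $\omega(x)<1$, this gives $\|\Xi y-\Xi x\|\ge\sqrt5\|y-x\|$, which is impossible. So both points lie in $B_+(2\delta)\cup B_-(2\delta)$.

Second, they cannot lie in the same ball. On $\|a\|\le2\delta$ we have $\theta_1\ge1/\sqrt5$, so the inverse of $\theta$ is $O(\delta)$-Lipschitz. The square roots in $\Psi$ are at least one, and $\|r\theta-r'\theta'\|\ge\|\theta-\theta'\|$ for unit vectors $\theta,\theta'$ and $r,r'\ge1$. For small $\delta$, the map $\Psi$ therefore at least doubles distances within each ball.

Third, write $x=e+a$ and $y=-e+b$, exchanging the points if necessary. Since $\|Ax-Ay\|\le2\|x-y\|$,

$$\operatorname{Re}s_A(x,y)=\tfrac12\langle Ax-Ay,e\rangle+O(\delta)=\tfrac12\big(\theta_1(a)+\theta_1(b)\big)+O(\delta),$$

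with absolute constants. If $\|a\|$ or $\|b\|$ exceeds $\delta$, this is at most $\frac12(1+1/\sqrt2)+O(\delta)<9/10$. Hence both norms are at most $\delta$.

Thus $\Xi x=\Xi y=0$, and (5) gives $|s_A(x,y)|=1$. The SRG is path connected and contains both $1$ and points of modulus at least $2$. It therefore contains the whole arc of the upper unit semicircle in $|z-1|<1/10$. □

**Example 1** Let $Ax=|x_1|e_1$ on $\mathbb R^n$, $n\ge2$. Its secants are those of the matrices $\operatorname{diag}(\mu,0,\ldots,0)$ with $|\mu|\le1$. Its SRG is therefore the union of the half-disks with diameters $[-1,0]$ and $[0,1]$. So the interior of an SRG can be disconnected. We do not know exactly which sets of this kind occur.

## 6 The Baillon–Haddad Theorem

In SRG form [5, Section 6], the Baillon–Haddad theorem [1] places the SRG of a gradient in the single disk whose diameter is the range of curvatures of the function. For $C^2$ functions, we can localize this statement and give a converse.

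A *half-disk* means a closed half-disk in $\mathbb C^+$ with its diameter on the real axis, possibly a single point. As in [10], a set has the *chord property* if it contains the vertical segment from each of its points to the real axis.

**Theorem 5** *Let $3\le n<\infty$, and let $K\subseteq\mathbb C^+$ be a nonempty compact set with the chord property. Then $K$ is a Hausdorff limit of SRGs of gradients of $C^2$ functions on $\mathbb R^n$ if and only if it is a connected union of half-disks.*

*Proof* The SRG of a symmetric matrix is the convex hull of its eigenvalues in straight coordinates [6]. It lies in the half-disk spanned by the extreme eigenvalues and contains the bounding semicircle. Now suppose $\mathcal G^+(\nabla f)$ is bounded. By Lemma 2, each point of its closure lies in a half-disk whose semicircle belongs to that closure. This property and connectedness pass to Hausdorff limits. The chord property then puts the whole half-disk in $K$.

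Conversely, let $K$ be a connected union of half-disks. Then $K\cap\mathbb R=\operatorname{Re}K$ is an interval. Given $\eta>0$, choose finitely many half-disks in $K$ whose semicircles together are $\eta$-dense in $K$. The matrix $\operatorname{diag}(a,b,\ldots,b)$ has the semicircle over $[a,b]$ as its SRG. Pass from each chosen semicircle to the next by shrinking it to its center, moving along $K\cap\mathbb R$, and expanding. This gives a smooth path of symmetric matrices $M(t)$, stationary outside a bounded interval, whose SRGs together form an $\eta$-dense subset of $K$.

Put $f(x)=\frac12\langle M(\varepsilon\log\|x\|)x,x\rangle$, with $f(0)=0$. This function is smooth, and $\nabla^2f(x)=M(\varepsilon\log\|x\|)+O(\varepsilon)$ uniformly. By (1) and Lemma 2, the Hausdorff distance from $\mathcal G^+(\nabla f)$ to $K$ is at most $\eta+O(\varepsilon)$. □

## References

1. Baillon, J.B., Haddad, G.: Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. Israel Journal of Mathematics **26**(2), 137–150 (1977)
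2. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, vol. 1. American Mathematical Society (2000)
3. Brickman, L.: On the field of values of a matrix. Proceedings of the American Mathematical Society **12**, 61–66 (1961)
4. Chaffey, T., Forni, F., Sepulchre, R.: Graphical nonlinear system analysis. arXiv:2107.11272
5. Hannah, R., Ryu, E.K., Yin, W.: Scaled relative graph. Manuscript (2016)
6. Huang, X., Ryu, E.K., Yin, W.: Scaled relative graph of normal matrices. arXiv:2001.02061
7. John, F.: Rotation and strain. Communications on Pure and Applied Mathematics **14**, 391–413 (1961)
8. Katriel, G.: Mountain pass theorems and global homeomorphism theorems. Annales de l'Institut Henri Poincaré, Analyse non linéaire **11**(2), 189–209 (1994)
9. Pates, R.: The scaled relative graph of a linear operator. arXiv:2106.05650
10. Ryu, E.K., Hannah, R., Yin, W.: Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. Mathematical Programming **194**, 569–619 (2022)
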